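# On the Blockage of Tabu Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simple tabu search never returns to a solution, so it is blocked once every neighbor of the current solution has been visited. The Convergent Tabu Search (CTS) algorithm gets past a blockage by repeating old solutions. We ask when this first becomes necessary, and how often. We answer both questions for unconstrained zero-one problems with $n$ variables, the one-flip neighborhood, and a uniformly random choice among unvisited neighbors. With probability tending to one, the first blockage occurs after $(1/2+o(1))2^n$ iterations. For fixed $p\in(1/2,1)$, CTS makes $(2p+o(1))^n$ repetitions while exploring a fraction $p$ of the solutions. In particular, the growing self-avoiding walk on the hypercube is trapped after visiting asymptotically half of the vertices.

**Key Words:** tabu search, blockage, hypercube, self-avoiding walk

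## 1. Introduction

Our setting is the zero-one problem

$$(P)\qquad \text{Minimize } c(x) \text{ subject to } x\in E=\{0,1\}^n,$$

where the neighborhood $N(x)$ consists of the $n$ vectors that differ from $x$ in one component. The simplest Tabu Search (TS) remembers all visited solutions and always moves to an unvisited neighbor. It may reach a solution that has none. Glover (1990) proposed to move in that case to the neighbor whose last visit is oldest. Hanafi (2000) proved that the resulting CTS algorithm explores every finite space with a symmetric, connected neighborhood.

Hanafi illustrates the method on the 4-cube. One run is blocked at iteration 13 and needs six repetitions, while another order of selection needs none. This leaves open what a typical order does when $n$ is large. Does the blockage come almost at once, or only near the end? How many repetitions follow it?

Later work on the rule has mostly concerned the worst case. Glover and Hanafi (2002) bound the number of iterations exponentially in the number of solutions, and Akash et al. (2017) show that exponential behavior occurs on planar graphs of maximum degree three. Bonato et al. (2015) study the same rule on other families, including random graphs.

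Under uniformly random selection, simple TS is the kinetic growth walk of Majid et al. (1984). Its mean trapping length is about 71 steps on the square lattice, by simulation (Hemmer and Hemmer, 1984). It has been computed exactly on ladders (Klotz and Sullivan, 2022) and approximately on random networks (Herrero, 2005). The rigorous results that we know on the cube concern other walks. Orenshtein and Shinkar (2014) bound the edge cover time of a walk that prefers unused edges. Slade (2023) counts self-avoiding walks of length up to $2^{an}$, for $a<1/2$. We know of no earlier determination of the trapping time on the cube.

In this paper we show that, under uniformly random selection, the first blockage comes when asymptotically half of $E$ has been explored. We also find the exponential growth rate of the number of repetitions at every fixed fraction between $1/2$ and $1$.

The answer can be guessed. If each solution were visited independently with probability $p$, about $2^np^n$ solutions would have all their neighbors visited. The same calculation lies behind the connectivity threshold for random subgraphs of the cube (Erdős and Spencer, 1979; Dyer et al., 1987). The difficulty is that the visited set is a single path, which steers itself by its own past for exponentially many steps. Moreover, we need the exponential rates of rare events.

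Section 2 states the algorithm. Section 3 studies random walks on a cube from which many vertices have been removed. Section 4 estimates the probability that the search visits a given solution, and Section 5 counts the repetitions.

## 2. Tabu search with random selection

**CTS algorithm with random selection**

*Step 0:* Start from any fixed solution.

*Step 1:* If the current solution has unvisited neighbors, move to one of them, chosen uniformly at random.

*Step 2:* Otherwise, move to the neighbor whose most recent visit is oldest. Such a move is a *repetition*.

*Step 3:* Stop if all of $E$ has been visited; otherwise go to *Step 1*.

Simple TS is the same algorithm, stopped when it first needs Step 2. The possible runs differ widely. A Gray code explores $E$ without repetition, whereas a run that circles one solution can be blocked at iteration $2n$. For $n=4$ an example is

$$1000,\ 1100,\ 0100,\ 0110,\ 0010,\ 0011,\ 0001,\ 0000.$$

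Let $M=2^n$, and let $y_1,\dots,y_M$ be the solutions in order of first visit. *Time* refers to this index, and $\mathcal F_t$ is the history up to the first visit of $y_t$. Put

$$U_t=E\setminus\{y_1,\dots,y_t\},\qquad d_t(x)=|N(x)\cap U_t|,\qquad q_t=1-t/M.$$

A vertex $x$ is *saturated* at time $t$ if $d_t(x)=0$. Time $t$ is a *blockage* if $y_t$ is saturated at that time. We write $\beta$ for the first blockage and $\rho(p)$ for the number of repetitions made before $y_{\lfloor pM\rfloor}$ is reached.

From now on $p\in(0,1)$ is fixed, $n$ is large, and

$$q=\frac{1-p}{2},\qquad \kappa=\frac{q^8}{4},\qquad t^*=\lfloor(1-q)M\rfloor,$$

$$R=n^{0.9},\qquad L=\lceil n^{1.05}\rceil,\qquad T=2\lceil n^{1.1}\rceil,\qquad w=n/\sqrt{\log n}.$$

The number $\varepsilon\in(0,\kappa)$ is fixed and sufficiently small in terms of $p$. Constants $C_1,C_2,\dots$ depend only on $p$. The letter $S$ always denotes a vertex set of bounded size, and $N(S)=\bigcup_{x\in S}N(x)$. Asymptotic notation may depend on $p$, $\varepsilon$ and the bound on $|S|$, and is otherwise uniform. *With high probability* means with probability tending to one. We write $x\oplus e_i$ for $x$ with component $i$ flipped.

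We use three facts about the cube. Two distinct vertices have at most two common neighbors. Any $m$ vertices span at most $(m/2)\log_2m$ edges (Harper, 1964). Finally, let $\mu$ be uniform on $E$, and write $\mathrm{Ent}_\mu(f)=\mu(f\log f)-\mu(f)\log\mu(f)$. Then every real function $F$ satisfies (Gross, 1975)

$$\mathrm{Ent}_\mu(F^2)\le \frac1M\sum_{\text{edges }xx'}(F(x)-F(x'))^2. \tag{1}$$

## 3. Random walks in a depleted cube

We begin with an elementary estimate.

**Lemma 1.** *Suppose that a random walk on the cube, possibly killed, moves to any given neighbor with conditional probability at most $a/n$. Given its past, it is at a prescribed vertex $m$ steps later with probability at most $(am/\sqrt n)^m$. For bounded $a$, this probability is $O(n^{-2})$ for all $m\ge4$ and $O(n^{-10})$ for all $m\ge21$.*

**Proof:** The endpoints determine which directions are used an odd number of times. Hence there are at most $n^{m/2}$ multisets of directions, each with at most $m!$ orderings. For the last assertion, apply the bound to the final 4 or 21 steps. □

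A set is *sparse* if it has $O(1)$ points in every Hamming ball of radius $R$. By averaging, it then has $o(M)$ points. A *pattern* is a nonempty connected set of at most eight vertices. For a pattern $\Delta$ and a set $U$, let

$$D_U(\Delta)=|\{i:\Delta\oplus e_i\subseteq U\}|.$$

A pair $(U,B)$ is *admissible* if $|U|\ge qM$, $B$ is sparse, and $D_U(\Delta)\ge\kappa n$ for every pattern $\Delta$ disjoint from $B$.

The *graph* of such a pair is the subgraph $H$ induced by $G=U\setminus B$. Its degrees are at least $\kappa n-O(1)$. We write $|H|$ for its number of edges and $Q$ for the transition matrix of simple random walk on it. The stationary distribution $\pi(x)=\deg(x)/(2|H|)$ has all values of order $1/M$.

The next lemma uses comparison by paths (Diaconis and Saloff-Coste, 1993) and the change of measure of Holley and Stroock (1987).

**Lemma 2.** *For an admissible pair, every nonzero $g\ge0$ on $G$ satisfies*

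$$\frac1{|H|}\sum_{ab\in H}(g(a)-g(b))^2\ \ge\ \Omega(1/n)\,\pi(g^2)\log\frac{\pi(g^2)}{\pi(g)^2}.$$

**Proof:** Give each $x\in E$ a random representative $\varphi(x)\in G$. If $x\in G$, let $\varphi(x)=x$. Otherwise move to a uniform neighbor outside $B$, and from there to a uniform neighbor in $G$. The function $F(x)=\mathbb E\,g(\varphi(x))$ extends $g$.

For a cube edge $xx'$, let $W$ be the resulting walk from $\varphi(x)$ through $xx'$ to $\varphi(x')$. It has at most six vertices. Choose uniformly a direction $i$ for which $W\oplus e_i$ avoids $B$, and let $W'=(\varphi(x),W\oplus e_i,\varphi(x'))$. The vertices of $W'$ form a pattern disjoint from $B$. Choose uniformly a direction $j$ with $W'\oplus e_j\subseteq G$. Then $W''=(\varphi(x),W'\oplus e_j,\varphi(x'))$ is a walk in $H$ with at most nine edges, so

$$(F(x)-F(x'))^2\le 9\,\mathbb E\sum_{ab\in W''}(g(a)-g(b))^2.$$

Fix which of $x,x'$ lie in $G$. The walk $W''$ is then determined by $x$, the direction of $xx'$, and $m\le6$ random directions. Each random choice has $\Omega(n)$ options, so each outcome has probability $O(n^{-m})$. Requiring a given oriented edge at a given position of $W''$ fixes one of the $m+1$ directions, and the others then determine $x$. Thus each edge of $H$ is used $O(1)$ times in expectation, in total over all $xx'$. Therefore

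$$\sum_{xx'}(F(x)-F(x'))^2=O(1)\sum_{ab\in H}(g(a)-g(b))^2.$$

We have $\mathrm{Ent}_\pi(f)=\inf_{v>0}\pi(f\log(f/v)-f+v)$, with a nonnegative integrand. Since $\pi=O(\mu)$, this gives $\mathrm{Ent}_\pi(g^2)=O(\mathrm{Ent}_\mu(F^2))$. Jensen's inequality for the measure $g^2\pi/\pi(g^2)$ gives

$$\mathrm{Ent}_\pi(g^2)\ge\pi(g^2)\log\big(\pi(g^2)/\pi(g)^2\big).$$

Now apply (1) and $|H|\le nM$. □

The *non-backtracking walk* on $H$ chooses uniformly among the neighbors other than the vertex just left. Its first step from a given vertex is uniform. It is a Markov chain on arcs, whose transition probability from $(a,b)$ to $(b,v)$ equals that from $(v,b)$ to $(b,a)$. We call this symmetry *reversal*.

We pass from Lemma 2 to mixing as in the spectral profile method (Goel et al., 2006).

**Lemma 3.** *The following hold for an admissible pair.*

i) *After $t\ge L$ steps from any arc, the non-backtracking walk occupies each arc of the appropriate parity with probability $(1+o(1))/|H|$.*

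ii) *A product of $\pi$-reversible stochastic matrices, at least $2L$ of which equal $Q$, has all entries $O(1/M)$.*

**Proof:** i) Let $f_t$ be the density at step $t$ with respect to the uniform measure on the $|H|$ arcs of the appropriate parity. Norms refer to that measure. Let $h_t(b)$ be the mean of $f_t(a,b)$ over $a$, and put $m_t=\|f_t\|^2$ and $V_t=m_t-\|h_t\|^2$. Then

$$f_{t+1}(b,v)=h_t(b)+\frac{h_t(b)-f_t(v,b)}{\deg(b)-1}.$$

The last term is orthogonal to $h_t$ and has squared norm at most $V_t/4$. Hence $m_{t+1}\le m_t-3V_t/4$, and

$$\delta:=m_t-m_{t+2}\ge\tfrac34(V_t+V_{t+1}).$$

Let $g$ equal $h_t$ on one side of $H$ and $h_{t+1}$ on the other. Then $\pi(g)=1$ and $\pi(g^2)\ge m_t-2\delta$. The left side of Lemma 2 is at most $V_t/2+2V_{t+1}\le3\delta$. By convexity of $x\log x$,

$$3\delta\ge\Omega(1/n)\big(m_t\log m_t-2\delta(1+\log m_t)\big).$$

As $\log m_t=O(n)$, we get $\delta\ge\Omega(1/n)\,m_t\log m_t$, and so $\log m_{t+2}\le(1-\Omega(1/n))\log m_t$. Thus $\|f_t-1\|=o(1)$ for $t\ge L/3$. Apply this to the first half of the walk and, by reversal, to the second half. The Cauchy–Schwarz inequality gives i).

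ii) Now use norms in $L^2(\pi)$. Let $f$ be a density with $\|f\|^2\ge8$, and let $f_0$ be its restriction to a side with $\|f_0\|^2\ge\|f\|^2/2$. For $g=f_0+Qf_0$ we have $\pi(g)\le2$ and $\pi(g^2)\ge\|f\|^2/2$. The left side of Lemma 2 equals $2(\|f_0\|^2-\|Qf_0\|^2)$. Hence

$$\|f\|^2-\|Qf\|^2\ge\Omega(1/n)\,\|f\|^2\log(\|f\|^2/8).$$

No factor increases the norm. So a product containing $L$ factors $Q$ sends every density to one of squared norm at most 9. Split the given product into two such parts, and use reversibility and Cauchy–Schwarz. □

## 4. The probability of visiting a solution

We follow the search until its unvisited set ceases to look uniform, with a slowly widening tolerance as in the differential equation method (Wormald, 1995). Put

$$\varepsilon_t=\varepsilon\, e^{\Lambda(t/M-1)},\qquad K=\lceil32/\varepsilon_0^2\rceil,\qquad \ell=8K+1.$$

The constant $\Lambda\ge1$ depends only on $p$ and is chosen in Lemma 9.

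A pattern $\Delta$ is *deviant* at time $t$ if

$$\big|D_{U_t}(\Delta)-q_t^{|\Delta|}n\big|>\varepsilon_tn.$$

We keep a list of pairwise disjoint patterns. At each time we examine the deviant patterns in a fixed order and add each one that is disjoint from all those listed. Let $B_t$ be the union of the list at time $t$. The sets $B_t$ increase, and no pattern disjoint from $B_t$ is deviant at time $t$.

Let $\tau$ be the first time $t$ at which one of the following holds:

(a) some ball of radius $R$ meets more than $K$ listed patterns;

(b) some $N(x)$ contains more than $w$ of the $y_i$ with $t-2T\le i\le t$;

(c) $t=t^*$.

**Lemma 4.** *Let $s<\tau$.*

i) *If $s\le t\le s+2T$ and $t<\tau$, then $(U_t,B_s)$ is admissible.*

ii) *For $s\ge1$, at most $8K$ repetitions separate $y_s$ from $y_{s+1}$. Their distance is therefore at most $\ell$.*

iii) *The first $s'>s$ with $y_{s'}\notin B_s\cup S$ satisfies $s'-s=O(1)$, whether or not $s'\le\tau$.*

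**Proof:** i) The set $B_s$ has at most $8K$ points in each ball of radius $R$. A pattern disjoint from it has $D_{U_s}\ge3\kappa n$. By (b), this count has fallen by at most $8w$ at time $t$.

ii) Saturated vertices lie in $B_s$, so each connected component $W$ of them has at most $8K$ points. Every vertex of $W$ has a neighbor outside $W$. Hence, during one stay in $W$, Step 2 never selects a vertex already seen during that stay. After at most $|W|$ repetitions the search is at an unsaturated vertex.

iii) During the first $8K+|S|+1$ steps after $s$, all saturated vertices still lie in $B_s$, so the argument of ii) applies. These steps visit distinct vertices in a ball of bounded radius. They cannot all belong to $B_s\cup S$. □

For $s<\tau$, let $H$ be the graph of $(U_s,B_s\cup S)$. Singletons outside $B_s$ are not deviant, so

$$d_s(y)=(1\pm\varepsilon_s/q)\,q_sn\quad(y\notin B_s),\qquad 2|H|=(1\pm2\varepsilon_s/q)\,q_sn(M-s). \tag{2}$$

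Given $S$, call a time $t\le\tau$ a *hit* if $y_t\in N(S)$. A hit is *close* if there is another hit among the preceding $3T$ times.

**Lemma 5.** *The probability of at least $w/2$ close hits is $e^{-\omega(n)}$.*

**Proof:** Call a time $t<\tau$ *free* if $y_t\notin B_t\cup S$. The next step is then uniform among at least $\kappa n$ neighbors, at most $2|S|$ of which are in $N(S)$. Call a hit *plain* if the 21 preceding times are free.

Apart from the first 21 times, a hit that is not plain comes at most 21 steps after a point of $B_{\tau-1}\cup S$. By Lemma 4 ii), that point is within distance $21\ell+1$ of $S$. There are $O(1)$ such points, and each occurs once in the sequence $(y_t)$. So only $O(1)$ hits are not plain.

Given the history up to a hit, the next hit is both plain and close with probability

$$O(1/n)+3T\cdot|S|n\cdot O(n^{-10})=O(1/n).$$

Here the first term covers gaps below 21 and the second comes from Lemma 1. There are at most $|S|n$ hits. Thus $m$ of them are plain and close with probability at most $\binom{|S|n}{m}O(1/n)^m=O(1/m)^m$. Take $m=\lfloor w/3\rfloor$. □

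We next bound the visiting probability from below.

**Lemma 6.** *Let $s<\tau$, and let $A\subseteq(U_s\cap N(S))\setminus S$ satisfy $d_s(y)\ge\kappa n$ for all $y\in A$. Given $\mathcal F_{s+1}$, the set $A$ meets $\{y_{s+1},\dots,y_{s+T}\}$ with probability at least*

$$(1-C_1\varepsilon_s)\,\frac{T}{M-s}\sum_{y\in A}\frac{d_s(y)}{q_sn}.$$

**Proof:** Put $B=B_s\cup S$, and let $H$ be the graph of $(U_s,B)$, with vertex set $G$. Condition on the history up to the time $s'$ of Lemma 4 iii). We may assume that $A$ has not yet been met. Then $a=y_{s'}$ is the only visited vertex of $G$, and $a\notin A$.

Fix $t$ with $4L\le t\le T-L$, a vertex $y\in A$, and a neighbor $z\in G\setminus(A\cup\{a\})$ of $y$. As $y\notin S$, there are $d_s(y)-O(1)$ choices of $z$. Let $X$ be the non-backtracking walk on $H$ from $a$. For $t$ of the appropriate parity, Lemma 3 gives

$$\mathbb P(X_t=z)=(1+o(1))\deg(z)/|H|.$$

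Call $(X_0,\dots,X_t)$ *good* if it is self-avoiding and its interior avoids $N(B)$. We claim that, given $X_t=z$, it is good with probability $1-o(1)$.

First consider unconditioned walks of at most $T$ steps. Each vertex of $G$ has $O(1)$ neighbors in $N(B)$. Together with Lemma 1, this gives three estimates:

- A walk visits $N(B)$ at a positive time with probability $O(1/n+Tn^{-9})$.
- A walk intersects itself with probability $O(Tn^{-2}+T^2n^{-10})$.
- Independent walks from distinct vertices intersect with probability $O(1/n+T^2n^{-10})$.

All three are $o(1)$. Now cut the conditioned walk into three nearly equal pieces and sum over any one of them, using Lemma 3 i) and reversal. The law of the other two is at most $1+o(1)$ times that of a walk from $a$, a reversed walk from $z$, or two independent such walks. Each violation of goodness involves at most two pieces, so the claim follows.

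At an interior vertex of a good path the search has at most $\deg-1$ options. At either end it has at most $\deg+O(1)$. It therefore follows the path with probability at least $1-o(1)$ times that of $X$. It then moves to $y$ with probability at least $(1-o(1))/\deg(z)$.

Since $A\subseteq N(B)$, this is its first visit to $A$. The events for different triples $(t,y,z)$ are thus disjoint, and each has probability at least $(1-o(1))/|H|$. There are $(1-o(1))T/2$ values of $t$ for each $(y,z)$. Sum and apply (2). □

For the upper bound we need a rough estimate that covers exceptional trajectories as well.

**Lemma 7.** *Let $s<\tau$, and let $(v_0,\dots,v_j)$ be a path in the graph $H$ of $(U_s,B_s)$. If $s+T/2\le t\le s+2T-j$, then*

$$\mathbb P\big(t+j\le\tau,\ (y_t,\dots,y_{t+j})=(v_0,\dots,v_j)\mid\mathcal F_s\big)\le\frac{\exp(n^{1/4})}{M}\prod_{i=1}^j\frac1{\deg(v_i)}.$$

**Proof:** Condition on the history up to the first time after $s$ at which the search is in $G$. List the vertices $u_0,\dots,u_m$ of $G$ visited from then until time $t+j$. A transition $u_iu_{i+1}$ is a *detour* if a point of $B_s$ occurs between its ends in the sequence $(y_i)$. Otherwise it is *direct*.

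Suppose $t+j\le\tau$. By Lemma 4, direct transitions are edges of $H$, and any $\lfloor R/\ell\rfloor$ consecutive steps contain at most $8K$ points of $B_s$. So $O(T/R)=O(n^{0.2})$ such points occur in all, and each detour spans distance at most $\ell^2$.

Let $k_i$ be the number of earlier vertices of the list adjacent to $u_i$. For $i<m$ we have $k_i\le w$ by (b), and $\sum k_i=O(T\log T)$ by Harper's bound. A given list, with given positions of the detours, therefore has probability at most

$$\prod_{\text{direct}}\frac1{\deg(u_i)-k_i}\le\exp\big(O(n^{0.1}\log n)\big)\prod_{\text{direct}}Q(u_i,u_{i+1}).$$

Define a $\pi$-reversible stochastic matrix $J$ on $G$ by $J(a,b)=n^{-\ell^2}/\deg(a)$ for distinct $a,b$ within distance $\ell^2$, with the remaining mass on the diagonal. Inserting a factor $J(u_i,u_{i+1})$ for each detour costs $\exp(O(n^{0.2}\log n))$. The number of choices of $m$ and of the detour positions obeys the same bound.

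For each choice, sum over the part of the list before $v_0$. The result is an entry of a product of matrices $Q$ and $J$ with at least $T/3$ factors $Q$. It is $O(1/M)$ by Lemma 3 ii). The final path contributes $\prod_{i<j}1/\deg(v_i)$, which is within a constant factor of the stated product. □

A visit $y_t=y$ with $s+T<t\le s+2T$ is *ordinary* (relative to $s$) if $t\le\tau$ and no point of $B_s$ within distance $n^{0.4}$ of $y$ occurs among $y_{s+1},\dots,y_t$.

**Lemma 8.** *Let $s<\tau$. Given $\mathcal F_s$, a vertex $y$ receives an ordinary visit with probability at most $(1+C_2\varepsilon_s)T/(M-s)$.*

**Proof:** We may assume $y\in U_s\setminus B_s$. Let $H$ be the graph of $(U_s,B_s)$. Divide the possible times $t$ into $T/2$ pairs $\{r+L,r+L+1\}$, and consider the segment $(y_r,\dots,y_t)$. A *contact* is a pair of its vertices that are adjacent but not consecutive. The segment is *clean* if it avoids $B_s$ and has at most $n^{0.9}$ contacts.

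*Clean segments.* Condition on $\mathcal F_r$, with $r<\tau$ and $y_r\notin B_s$. Let $H'$ be the graph of the admissible pair $(U_{r-1},B_s)$. Along a clean segment, each contact removes one of the $\Omega(n)$ options of the non-backtracking walk on $H'$. So the search follows the segment with probability at most $\exp(O(n^{-0.1}))$ times that of this walk.

Only one time in the pair has the appropriate parity, and $|H'|=(1-o(1))|H|$. By Lemma 3 i), the pair contributes at most $(1+o(1))d_s(y)/|H|$. Summing over pairs and using (2) gives a bound of the required form. It remains to show that other segments contribute $o(1/M)$.

*Segments meeting $B_s$.* The part after the last point of $B_s$ is a path in $H$. It starts within distance $\ell$ of a point of $B_s$ lying farther than $n^{0.4}$ from $y$. Simple random walk from $y$ needs at least $m=\lfloor n^{0.4}/2\rfloor$ steps to reach such a starting vertex. Given its position $m$ steps earlier, only $n^{O(1)}$ such vertices are within reach. By Lemma 1, each has probability at most $e^{-m}$. So Lemma 7 bounds the total contribution by $n^{O(1)}\exp(n^{1/4}-m)/M$.

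*Segments with many contacts.* For simple random walk $X$ on $H$ from $y$, call $j\le L+1$ a *return* if $X_j$ is within distance two of some $X_i$ with $i\le j-3$.

A self-avoiding path with $m$ returns has at most $m(m+2)$ contacts. Indeed, the later end of a contact is a return. Also, among the path vertices adjacent to any one vertex, all but the first two occur at returns. Thus more than $n^{0.9}$ contacts require more than $n^{0.44}$ returns.

At a return $j$, either a direction is repeated in the last 21 steps, or $X_j$ is within distance two of some $X_i$ with $i\le j-21$. Given the walk up to step $\max(j-21,0)$, this has probability $O(1/n)$, by Lemma 1. Some residue class modulo 21 must contain $m'=\lceil n^{0.44}/21\rceil$ returns. This has probability at most

$$21\binom{L+1}{m'}O(1/n)^{m'}\le\exp(-n^{0.4}).$$

Lemma 7 again shows that the contribution is $o(1/M)$. □

## 5. The number of repetitions

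We now combine the two bounds to show that first visits near $S$ are almost independent on the exponential scale.

**Lemma 9.** *Let $O_1,\dots,O_m$ be disjoint subsets of $N(S)\setminus S$, each with between one and eight points, and let $t_1,\dots,t_m\le t^*$. For each $i$, let the event $A_i$ and the number $\alpha_i$ be of one of two kinds:*

$$A_i=\{t_i\le\tau,\ O_i\subseteq U_{t_i}\},\qquad \alpha_i=q_{t_i}^{|O_i|};$$

$$A_i=\{O_i\not\subseteq U_{\min(t_i,\tau)}\},\qquad \alpha_i=1-q_{t_i}^{|O_i|}.$$

*If $\Lambda$ is large enough in terms of $p$, then*

$$\mathbb P\Big(\bigcap_iA_i\Big)\le e^{o(n)}\prod_i(\alpha_i+\varepsilon_{t_i}/2).$$

**Proof:** Block $b$ is the time interval $(bT,(b+1)T]$. A visit in block $b\ge1$ is called ordinary if it is ordinary relative to $(b-1)T$. Discard each index of the second kind for which the first visit to $O_i$ is close or not ordinary.

Only $O(1)$ points of $B_{\tau-1}$ lie within distance $n^{0.4}+1$ of $S$. The visit to each of them and the following $2T$ steps contain at most one hit that is not close. The same is true of block 0. By Lemma 5, at most $w$ indices are discarded, except with probability $e^{-\omega(n)}$.

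Since $m=O(n)$ and each factor in the asserted bound is at least $\varepsilon_0/2$, that probability is negligible. For the same reason, choosing the discarded indices and restoring their factors costs only $e^{o(n)}$. We may therefore assume that none is discarded.

For the first kind put $b_i=\lfloor t_i/T\rfloor$. For the second kind, fix the block $b_i$ of the first visit to $O_i$. These latter blocks are distinct and nonadjacent. In either case $O_i$ is untouched in the blocks $b<b_i$, all of which begin before $\tau$.

Condition on the blocks successively. For an index of the second kind, treat blocks $b_i-1$ and $b_i$ together. Lemma 8, with $s=(b_i-1)T$, gives the factor $|O_i|(1+C_2\varepsilon_s)T/(M-s)$. In any other block $b$, put $s=bT$ and apply Lemma 6 to $\bigcup_{i:b_i>b}O_i\setminus B_s$. By (2), this gives a factor at most

$$\exp\Big(-(1-C_3\varepsilon_s)\frac{T}{M-s}\Big(\sum_{i:b_i>b}|O_i|-O(1)\Big)\Big).$$

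Dropping the $O(1)$ terms, and including these exponential factors for the $O(n)$ blocks treated by Lemma 8, costs a bounded factor overall. The bound is then a product over $i$. We have

$$\sum_{bT<t}\frac{T}{M-bT}=\log\frac1{q_t}+o(1),\qquad \sum_{bT<t}\frac{T\varepsilon_{bT}}{M}\le\frac{\varepsilon_t}{\Lambda}+o(1),$$

and, for $1\le k\le8$,

$$\sum_{bT<t}\frac{kT}{M-bT}\,q_{bT}^{k}=1-q_t^k+o(1).$$

After summing over $b_i$ for the second kind, each index therefore contributes at most $\alpha_i+C_4\varepsilon_{t_i}/\Lambda+o(1)$. The constant $C_4$ does not depend on $\Lambda$. Take $\Lambda=\max(1,4C_4)$. □

Product bounds give tail bounds by a standard argument (Panconesi and Srinivasan, 1997). Consider a group of at most $n$ of the events, with common values $\alpha$ and $t$. Let $X$ count those that occur, and fix $0<\eta\le1/2$. Expand $(1+\eta/2)^X$ as a sum over subsets of the group, and apply Lemma 9 and Markov's inequality. This gives

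$$\mathbb P\big(X\ge(\alpha+\varepsilon_t/2+\eta)n-o(n)\big)\le e^{-\eta^2n/4+o(n)}. \tag{3}$$

The same expansion shows that these bounds multiply over a bounded number of disjoint groups. If further events $A_i$ are all required to occur, their factors from Lemma 9 multiply as well.

**Lemma 10.** *With high probability, $\tau=t^*$.*

**Proof:** By Lemma 5 and a union bound over $x$, condition (b) holds at $\tau$ with probability $o(1)$.

If (a) holds at $\tau$, some ball of radius $R$ meets $K$ disjoint patterns, each deviant at some time at most $\tau$. For each pattern, record the sign of its deviation and the two consecutive grid points $\lfloor jt^*/n\rfloor$ enclosing that time. There are $Me^{o(n)}$ choices of the patterns and these records.

Let $S$ be the union of the patterns. After removal of $O(1)$ directions $i$, their translates $\Delta\oplus e_i$ are pairwise disjoint and avoid $S$. For an excess, use events of the first kind at the earlier grid point. For a deficit, use events of the second kind at the later one. Moving to the grid changes the thresholds by $O(1)$.

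Now (3), with $\eta=\varepsilon_0/2$, bounds the probability of each choice by $\exp(-K\varepsilon_0^2n/16+o(n))\le e^{-2n+o(n)}$. A union bound completes the proof. □

The last lemma supplies the places where the search can be blocked.

**Lemma 11.** *Let $p>1/2$, and let $b^*T$ be the largest multiple of $T$ not exceeding $\lfloor pM\rfloor-2$. With high probability, at least $(2p-C_7\varepsilon)^n$ vertices are unvisited and saturated at time $b^*T$.*

**Proof:** Call a vertex *low* at time $t$ if $d_t<qn/2$ there. It then stays low, and for $t<\tau$ it belongs to $B_t$. Call $x$ *spoiled* if a different vertex within distance two is low. Let $Z_t(x)$ count the neighbors of $x$ that are unvisited and not low. This count is nonincreasing in $t$.

*Weights.* Say that $x\ne y_1$ *dies* at time $t+1$ if $y_{t+1}=x$ and $x$ is not spoiled at time $t$. Let $\delta_t(x)$ be the probability of this given $\mathcal F_t$. The first new vertex after a blockage is within distance two of a visited saturated vertex, so it is spoiled. Hence $\delta_t(x)>0$ only if $y_t$ is a neighbor of $x$ that is not low, and then $\delta_t(x)\le2/(qn)$.

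Put $W_0(x)=1$. Let $W_{t+1}(x)=0$ if $x$ dies at time $t+1$, and $W_{t+1}(x)=(1+2\delta_t(x))W_t(x)$ otherwise. These weights are $O(1)$, and $\mathbb E[W_{t+1}(x)\mid\mathcal F_t]\ge W_t(x)$.

*A comparison chain.* Let $j_0=\lceil8K/\varepsilon\rceil$. Put $r_b(0)=0$ and

$$r_b(j)=\frac{T}{M-bT}\times\begin{cases}q/4,&1\le j\le j_0,\\ (1-C_5\varepsilon)j,&j_0<j\le n.\end{cases}$$

Suppose $s=bT<\tau$ and $Z_s(x)=j$. At most $8K$ of the counted neighbors lie in $B_s$. For suitable $C_5$, Lemma 6 and (2) give

$$\mathbb P(\text{a counted neighbor is visited in block }b\mid\mathcal F_{s+1})\ge(1+\varepsilon)r_b(j). \tag{4}$$

Consider the chain that in block $b$ moves from $j$ to $j-1$ with probability $r_b(j)$ and otherwise stays. Let $\psi_b(j)$ be its probability of reaching 0 by time $b^*T$, starting from $j$ at time $bT$. Then, for $j\ge1$,

$$\psi_b(j)-\psi_{b+1}(j)=r_b(j)\big(\psi_{b+1}(j-1)-\psi_{b+1}(j)\big). \tag{5}$$

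By backward induction, $\psi_b$ is nonincreasing in $j$.

We claim that $\psi_0(n)=\Omega((p-C_6\varepsilon)^n)$. Take $n$ independent clocks. Each, if still silent, rings in block $b$ with probability $(1-C_5\varepsilon)T/(M-bT)$. All ring by time $(p-\varepsilon)M$ with probability at least $(p-C_6\varepsilon)^n$. Given this, they ring in distinct blocks with probability $1-O(n^2T/M)$.

Until $j_0$ clocks remain, each such trajectory of the number of silent clocks has probability at most $1+O(n^2T/M)$ times its probability under the chain. From $j_0$, the chain reaches 0 in the remaining blocks with probability $\Omega(1)$. This proves the claim.

*A potential.* Define

$$\Phi_b=\sum_{x\ne y_1}W_{bT}(x)\,\psi_b(Z_{bT}(x)).$$

For small $\varepsilon$, the value $\Phi_0=(M-1)\psi_0(n)$ is exponentially large. Let $s=bT<\tau$. Pass from $\Phi_b$ to $\Phi_{b+1}$ by first replacing $\psi_b$ with $\psi_{b+1}$. Then, at each step of the block, update the weights and afterwards the counts. Let $\Gamma^+$ be the sum of all the resulting increases of individual terms, and $\Gamma^-$ the sum of the decreases. We claim that

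$$\mathbb E[\Gamma^+\mid\mathcal F_s]\ge(1+\varepsilon)\,\mathbb E[\Gamma^-\mid\mathcal F_s]. \tag{6}$$

In a weight update, the expected gain is $2(1-\delta_t(x))$ times the expected loss. Count updates produce only gains. It remains to compare these with the loss from replacing $\psi_b$.

Let $Z_s(x)=j\ge1$, and suppose that the first visit to a counted neighbor occurs at time $\sigma\le s+T$. Then $x$ cannot die at a time in $(s+1,\sigma]$. So its count updates gain at least

$$W_{s+1}(x)\big(\psi_{b+1}(j-1)-\psi_{b+1}(j)\big).$$

By (4) and (5), the expected gain is at least $1+\varepsilon$ times the loss. This proves (6).

Each step alters $O(n^2)$ terms, and replacing $\psi_b$ loses $O(nT)$ in total. Thus $\Gamma^++\Gamma^-\le n^4$. For $\theta=n^{-5}$, inequality (6) gives, conditionally on $\mathcal F_s$,

$$\mathbb E\,e^{-\theta(\Gamma^+-\Gamma^-)}\le1-\theta\,\mathbb E(\Gamma^+-\Gamma^-)+\theta^2n^4\,\mathbb E(\Gamma^++\Gamma^-)\le1.$$

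Hence $e^{-\theta\Phi_b}$, stopped when $bT\ge\tau$, is a supermartingale. With Lemma 10, this shows that $\Phi_{b^*}\ge\Phi_0/2$ with high probability. So $\Omega((2p-2C_6\varepsilon)^n)$ vertices $x$ have not died and satisfy $Z_{b^*T}(x)=0$.

*Removing spoiled vertices.* If such an $x$ is spoiled, then all but $8K$ of its neighbors have been visited. Moreover, some $x'\ne x$ within distance two has at least $(1-q/2)n$ visited neighbors. There are $n^{O(1)}$ choices of $x'$ and of the exceptions.

Apply Lemma 9 to the neighbors of $x$, jointly with (3), with $\eta=q$, for those of $x'$. Here we omit $x$, $x'$ and their common neighbors. On the event $\tau=t^*$, the expected number of these spoiled vertices is at most

$$(2p+\varepsilon)^n\,e^{-q^2n/4+o(n)}.$$

For small $\varepsilon$, Markov's inequality shows that they are a negligible fraction with high probability. Every remaining $x$ is unspoiled and has not died, so it is unvisited. It has no low neighbor and $Z_{b^*T}(x)=0$, so it is saturated. □

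We can now prove the main result.

**Theorem.** *Run the CTS algorithm on $\{0,1\}^n$ with the one-flip neighborhood and uniformly random selection among unvisited neighbors. As $n\to\infty$:*

i) *for fixed $0<p<1/2$, $\rho(p)=0$ with high probability;*

ii) *for fixed $1/2<p<1$, $\rho(p)^{1/n}\to2p$ in probability;*

iii) *the number $\beta$ of solutions explored by simple TS satisfies $\beta/2^n\to1/2$ in probability.*

**Proof:** By Lemma 10 we may work on the event $\tau=t^*$. Distinct blockages before time $\lfloor pM\rfloor$ occur at distinct vertices, all saturated at that time. By Lemma 9, applied to the $n$ neighbors of each vertex, the expected number of saturated vertices on this event is at most $e^{o(n)}(2p+\varepsilon)^n$. By Lemma 4, each blockage causes at most $8K$ repetitions. Since $\varepsilon$ is arbitrarily small, Markov's inequality gives i) and the upper bound in ii).

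For the lower bound, call time $t$ an *opening* if $y_t$ has an unvisited saturated neighbor. Each vertex supplied by Lemma 11 creates an opening when its last neighbor is visited, and at most $n$ vertices create the same opening. So with high probability there are at least $m=\lfloor(2p-C_7\varepsilon)^n/n\rfloor$ openings by time $\lfloor pM\rfloor-2$.

Given the past, each opening is followed immediately by a blockage with probability at least $1/n$. By comparison with a binomial variable, the first $m$ openings produce at least $m/(2n)$ blockages with high probability. Each causes a repetition. Letting $\varepsilon$ tend to zero proves ii). Finally, iii) follows by taking $p$ on either side of $1/2$. □

## 6. Conclusion

On the zero-one cube with random selection, the rule that makes tabu search convergent is first needed at about the halfway point. It is then used on an exponentially small fraction of the iterations, for as long as a fixed fraction of the space remains unexplored.

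Suppose, for example, that the unique optimum is placed uniformly at random, independently of the search. Simple TS visits it with probability tending to $1/2$. The number of iterations CTS needs to reach it, divided by $2^n$, tends in distribution to the uniform law on $[0,1]$. This is the same limit as for an enumeration without repetition.

The theorem does not cover $p=1$, so it does not determine when CTS terminates. Nor does it cover selection guided by the objective function, because the comparison with the non-backtracking walk uses the uniform choice. It would be interesting to know whether the threshold is still $1/2$ when the search takes the best unvisited neighbor under independent random costs.

## References

Akash, A.K., S.P. Fekete, S.K. Lee, A. López-Ortiz, D. Maftuleac, and J. McLurkin. (2017). "Lower Bounds for Graph Exploration Using Local Policies." *Journal of Graph Algorithms and Applications* 21, 371–387.

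Bonato, A., R.M. del Río-Chanona, C. MacRury, J. Nicolaidis, X. Pérez-Giménez, P. Prałat, and K. Ternovsky. (2015). "The Robot Crawler Number of a Graph." In *Algorithms and Models for the Web Graph*. Springer.

Diaconis, P. and L. Saloff-Coste. (1993). "Comparison Theorems for Reversible Markov Chains." *Annals of Applied Probability* 3, 696–730.

Dyer, M.E., A.M. Frieze, and L.R. Foulds. (1987). "On the Strength of Connectivity of Random Subgraphs of the n-Cube." *Annals of Discrete Mathematics* 33, 17–40.

Erdős, P. and J. Spencer. (1979). "Evolution of the n-Cube." *Computers and Mathematics with Applications* 5, 33–39.

Glover, F. (1990). "Tabu Search, Part II." *ORSA Journal on Computing* 2, 4–32.

Glover, F. and S. Hanafi. (2002). "Tabu Search and Finite Convergence." *Discrete Applied Mathematics* 119, 3–36.

Goel, S., R. Montenegro, and P. Tetali. (2006). "Mixing Time Bounds via the Spectral Profile." *Electronic Journal of Probability* 11, 1–26.

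Gross, L. (1975). "Logarithmic Sobolev Inequalities." *American Journal of Mathematics* 97, 1061–1083.

Hanafi, S. (2000). "On the Convergence of Tabu Search." *Journal of Heuristics* 7, 47–58.

Harper, L.H. (1964). "Optimal Assignments of Numbers to Vertices." *Journal of the Society for Industrial and Applied Mathematics* 12, 131–135.

Hemmer, S. and P.C. Hemmer. (1984). "An Average Self-Avoiding Random Walk on the Square Lattice Lasts 71 Steps." *Journal of Chemical Physics* 81, 584–585.

Herrero, C.P. (2005). "Self-Avoiding Walks on Scale-Free Networks." *Physical Review E* 71, 016103.

Holley, R. and D. Stroock. (1987). "Logarithmic Sobolev Inequalities and Stochastic Ising Models." *Journal of Statistical Physics* 46, 1159–1194.

Klotz, A.R. and E. Sullivan. (2022). "Exactly-Solvable Self-Trapping Lattice Walks. Part I: Trapping in Ladder Graphs." arXiv:2207.00539.

Majid, I., N. Jan, A. Coniglio, and H.E. Stanley. (1984). "Kinetic Growth Walk: A New Model for Linear Polymers." *Physical Review Letters* 52, 1257–1260.

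Orenshtein, T. and I. Shinkar. (2014). "Greedy Random Walk." *Combinatorics, Probability and Computing* 23, 269–289.

Panconesi, A. and A. Srinivasan. (1997). "Randomized Distributed Edge Coloring via an Extension of the Chernoff–Hoeffding Bounds." *SIAM Journal on Computing* 26, 350–368.

Slade, G. (2023). "Self-Avoiding Walk on the Hypercube." *Random Structures and Algorithms* 62. arXiv:2108.03682.

Wormald, N.C. (1995). "Differential Equations for Random Processes and Random Graphs." *Annals of Applied Probability* 5, 1217–1235.
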